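# Almost Optimal Bidirectional Propagation for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many scalable graph neural networks precompute $L$ steps of propagation for $F$ feature columns at $T$ training and testing nodes. For random features on a graph with $n$ nodes and average degree $d$, the GBP method of Chen et al. has time bound $\tilde O(L^{3/2}\sqrt{Td}\,F/\varepsilon)$ at additive error $\varepsilon$. We meet the same error guarantee, for arbitrary propagation weights, at cost
$$W=\frac1\varepsilon\sqrt{LTdF\Big(\varepsilon+\frac Fn\Big)},$$
up to logarithmic factors and a factor $L^\gamma$ for any fixed $\gamma>0$. When $\varepsilon\ge F/n$, this is $\Theta(\sqrt{LTdF/\varepsilon})$, which lowers the exponents of the depth, the feature dimension and the accuracy simultaneously. We prove a matching $\Omega(W)$ lower bound in the sparse semi-supervised regime. We also give bounds that need no assumption on the features.

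## 1 Introduction

A common way to scale a graph neural network (GNN) is to propagate the features once and then train an ordinary network on the result. The graph is then used only in the precomputation, which needs to be accurate only at the training and testing nodes.

Local methods for this task fall into three groups. 1) Monte-Carlo methods average the features over random walks. 2) Push methods spread large entries deterministically and discard small ones [1, 6, 9]. 3) Bidirectional methods use random walks to estimate what the push discards [2, 10]. Chen et al. [5] brought the third approach to GNNs. Their Theorem 1 gives the bound quoted in the abstract.

Later work has largely settled the cost of a constant-factor estimate of one Personalized PageRank (PPR) value [3, 4, 6, 9]. Feature propagation differs from that problem in three ways. It asks for $TF$ values, and combining each walk with each column costs a factor $F$ even when the walks are shared. It requires additive error on large entries as well as small ones. It also allows arbitrary weights, so a push must track a separate residue at each of $L$ levels.

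**Our contributions.** We give an algorithm whose total running time, including the combining phase, is almost $W$ (Theorem 1). The bound of [5] exceeds $W$ by a factor of order $L\sqrt{\min\{F/\varepsilon,n\}}$. The algorithm stores all levels in compressed form, lets a walk sample the columns it updates, and adapts the number of walks to each node. We then show that $\Omega(W)$ queries are necessary over an explicit range of parameters (Theorem 2). In that range the joint dependence on $L,T,d,F,\varepsilon$ and $n$ is optimal, and neither term of $W$ can be dropped.

## 2 Theoretical analysis of existing methods

Let $G=(V,E)$ be an undirected graph on $n$ nodes with a self-loop at each node. Let $\mathbf A$ and $\mathbf D$ be its adjacency and degree matrices, and put $\mathbf M=\mathbf D^{-1}\mathbf A$. We write $d(u)$ for degrees, $\mathrm{vol}(S)=\sum_{u\in S}d(u)$, and $d=\mathrm{vol}(V)/n$. The *mass* of a vector is $\|f\|=\sum_u d(u)|f(u)|$. Multiplication by $\mathbf M$ preserves the mass of a nonnegative vector. Inequalities, absolute values and minima of vectors are entrywise.

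Given features $\mathbf X\in\mathbb R^{n\times F}$, a coefficient $r\in[0,1]$, and weights $w_\ell\ge0$ with $\sum_\ell w_\ell\le1$, the Generalized PageRank matrix is
$$\mathbf P=\sum_{\ell=0}^L w_\ell(\mathbf D^{r-1}\mathbf A\mathbf D^{-r})^\ell\mathbf X=\mathbf D^r\sum_{\ell=0}^Lw_\ell\mathbf M^\ell\mathbf Y,\qquad \mathbf Y=\mathbf D^{-r}\mathbf X .$$
As in [5], each column of $\mathbf Y$ has $\ell_1$-norm at most $1$. Given a set $V_t$ of $T$ nodes and $\varepsilon\in(0,1]$, we want an estimate with
$$|\hat{\mathbf P}(s,k)-\mathbf P(s,k)|\le d(s)^r\varepsilon\qquad(s\in V_t,\ 1\le k\le F).\tag{1}$$
Let $\nu=\sum_k\|\mathbf Y(\cdot,k)\|$ be the total mass of the features.

The proof in [5] charges $d$ per push on the grounds that the features are random. We make this precise: with $G$ and $V_t$ fixed, the features are *random* if $\mathbb E|\mathbf Y(u,k)|\le1/n$ for all $u,k$. This covers arbitrary columns under a random permutation of the nodes, and it implies $\mathbb E\nu\le dF$. We use the assumption only for running times.

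Degree queries, neighbor queries and arithmetic operations have unit cost. The theorem of [5] does not charge for the pass that normalizes the features, and neither do we. We assume that this pass also records $\nu$ and sorts the nonzero entries of each row and column of $\mathbf Y$ by magnitude. It takes $\tilde O(\mathrm{nnz}(\mathbf X))$ time and reads no edges. The output is a sparse matrix. The notation $\tilde O$ hides powers of the logarithms of the parameters, and these powers may depend on $\gamma$.

**Push methods** handle one column at a time. Randomized [14] and Chebyshev [17] variants support general weights at a cost polynomial in $L$. For PPR from one seed, Cui, Wei and Yang [6] accelerate the push with linear solvers. Li, Xu, Yang and Zhou [9] remove the dependence on the teleport probability $\alpha$ at a subpolynomial overhead. If all adjacency lists are sorted by degree, randomized backward search [15] reduces the factor $d$ to $\sqrt d$.

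**Bidirectional methods** have mostly been analyzed for one pair of nodes. The closest result is [6]. Writing $L=1/\alpha$, it gives tight query bounds for a constant-factor estimate of a PPR value above $\varepsilon$, with bidirectional term $\sqrt{Ld(v)/\varepsilon}$ for target $v$. The push of [9] almost attains this bound in time. Additive-error bounds proportional to $\varepsilon^{-2/3}$ are known for single entries of linear systems and for effective resistance [6, 8].

*Table 1: Cost for random features, omitting logarithmic and subpolynomial factors. The PPR rows are for one-hot columns.*

| Method | Weights | Output | Time |
|---|---|---|---|
| Monte-Carlo | any | (1) | $(L+F)T/\varepsilon^2$ |
| GBP [5] | any | (1) | $L^{3/2}\sqrt{Td}\,F/\varepsilon$ |
| Solver-based push [9] | PPR | (1) | $dF/\varepsilon$ |
| Degree-sorted push [15] | PPR, constant $\alpha$ | (1) | $\sqrt d\,F/\varepsilon$ |
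| Single pair [6, 9] | PPR | one entry, constant factor | $\sqrt{Ld/\varepsilon}$ |
| This paper | any | (1) | $L^\gamma\min\{W,\,dF/\varepsilon\}$ |

**Other related work.** Vial and Subramanian [13] share work among many PPR pairs, with savings governed by clustering. Bertram and Jensen [3] show that the average single-pair bound $\sqrt{d/\varepsilon}$ can be beaten when $d$ is large compared with $\varepsilon^{-1/3}$. Our lower bound has a corresponding sparsity condition.

## 3 Compressed Bidirectional Propagation

### 3.1 The algorithm

The algorithm has a threshold $\tau>0$ and a numerical tolerance $\eta=\min\{\tau,\varepsilon\}/(LF)$. It also uses a number $\bar\tau=\tilde O(\tau)$, supplied by Lemma 3.

**Reverse propagation from the features.** Fix a column $y$. Let $y^{\rm hi}$ keep its entries of magnitude above $\tau$. We first find a small set $S$ outside which the propagation of $|y^{\rm hi}|$ stays small at every level. Let $\mathbf M_S$ be $\mathbf M$ with the rows and columns outside $S$ set to zero. We compute *reserves* $Q_t\approx\mathbf M_S^ty^{\rm hi}$ and define *residues*
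$$R_0=y-y^{\rm hi},\qquad R_t=\mathbf MQ_{t-1}-Q_t\quad(1\le t\le L).$$

These vectors are not written out level by level. The levels $t\ge2$ are split into *blocks* $\{2i+b:K\le i<2K\}$, where $b\in\{0,1\}$ and $K\le L/2$ is a power of two. On each block we store $Q_t$ as a low-degree polynomial in $t$. We also store an *envelope* $E$ that bounds $|R_t|$ for all $1\le t\le L$.

**Monte-Carlo propagation from the training and testing nodes.** Each node $u$ keeps a list of the columns with $E(u)>0$, in decreasing order of $E(u)$. One *sample* from $s$ is drawn as follows.

- Choose $\ell$ with probability $w_\ell$. With the remaining probability the sample is empty.
- Take a random walk $u_0=s,u_1,\dots,u_\ell$.
- At each step $i=0,\dots,\ell$, draw $\theta_i$ uniformly from $(0,\bar\tau)$. Every column with $|R_{\ell-i}(u_i)|>\theta_i$ receives a *hit* of value $\bar\tau\,\mathrm{sign}(R_{\ell-i}(u_i))$.

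To find the hits, we scan the list at $u_i$ until the envelope is at most $\theta_i$. At the last step we scan the sorted row of $\mathbf Y$ instead. The remaining columns cost nothing.

Grouping residues by node comes from [10], and scanning a sorted list against a random threshold comes from [15]. We choose the number of samples by a pilot run, an idea used for absolute-error PPR in [16].

> **Algorithm 1.** Let $\lambda=c\log(4nTF)$ for a large constant $c$.
>
> 1. For each column, compute $S$, the reserves and the envelope. Build the lists.
> 2. If $\bar\tau\le\varepsilon$, set $\bar Z=0$ and go to step 5.
> 3. For each $s\in V_t$, draw $\lceil\lambda\bar\tau/\varepsilon\rceil$ pilot samples. Let $\hat\beta_{s,k}$ be $\bar\tau$ times the average number of hits of column $k$. Put $\sigma_s=\min\{\bar\tau,\ \varepsilon+2\max_k\hat\beta_{s,k}\}$.
> 4. For each $s\in V_t$, draw $\lceil\lambda\bar\tau\sigma_s/\varepsilon^2\rceil$ fresh samples. Let $\bar Z(s,k)$ be the total hit value of column $k$ divided by the number of samples.
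> 5. Return $\hat{\mathbf P}(s,k)=d(s)^r\big(\sum_\ell w_\ell Q_\ell(s)+\bar Z(s,k)\big)$, using the reserves of column $k$.

### 3.2 Analysis

Fix $\gamma\in(0,1]$. All proofs are in the appendix. The first two lemmas implement the reverse phase.

**Lemma 1.** *Let $f=|y^{\rm hi}|$. In expected time $\tilde O(L^\gamma\|f\|/\tau)$, and with $O(\|f\|/\tau)$ graph queries, one can find $S\supseteq\operatorname{supp}f$ such that $\mathrm{vol}(S)\le5\|f\|/\tau$ and $(\mathbf M^tf)(u)=\tilde O(\tau)$ for all $u\notin S$ and $t\le L$.*

**Lemma 2.** *Let $x$ be supported on a set $S$, with $\ell_1$-norm at most $1$. There are vectors $Q_0=x$, $Q_1=\mathbf M_Sx$, $Q_2,\dots$, supported on $S$, with the following property. On every block, $Q_t$ is a polynomial in $t$ of degree at most $J=O(\log^2(2n/\eta))$, and $|Q_t-\mathbf M_S^tx|\le\eta$. The coefficients can be computed in expected time $\tilde O(\mathrm{vol}(S))$.*

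The next lemma shows that the invariant of [2, 5] survives compression. It also bounds the residues of all levels together, so the variance does not grow polynomially with $L$.

**Lemma 3.** *There is a number $\bar\tau=\tilde O(\tau)$, with $\bar\tau\ge\tau$ and depending only on the parameters, such that for every column $y$ and every $\ell\le L$,*
$$\mathbf M^\ell y=Q_\ell+\sum_{t=0}^\ell\mathbf M^{\ell-t}R_t,\tag{2}$$
$$\sum_{t=0}^\ell\mathbf M^{\ell-t}|R_t|\le\min\{\bar\tau/2,\ \mathbf M^\ell|y|+2L\eta\}.\tag{3}$$
*After $\tilde O(\mathrm{vol}(S))$ further work, each $R_t(u)$ can be evaluated in $\tilde O(1)$ time. The same work produces an envelope $E$, with $O(\mathrm{vol}(S))$ nonzero entries, such that*
$$|R_t|\le E\le2\sum_{j\in\Gamma}\mathbf M^{j+1}|y|+2\eta\qquad(1\le t\le L),\tag{4}$$
*where $\Gamma\subseteq[0,2L)$ is a fixed set of $\tilde O(1)$ levels.*

The cost of the walks depends on how much feature weight reaches a typical node of $V_t$. Taking the expectation over any randomness in the input, put
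$$\omega=\max_{0\le j\le3L}\ \mathbb E\,\frac1T\sum_{s\in V_t}\sum_k(\mathbf M^j|\mathbf Y|)(s,k).$$

**Lemma 4.** *The expected running time of Algorithm 1 is*
$$\tilde O\Big(T+F+L+L^\gamma\frac{\mathbb E\nu}{\tau}+\frac{LT\tau}{\varepsilon^2}\big(\varepsilon+\min\{\omega,F\tau\}\big)\Big).$$
*The last term is absent if $\bar\tau\le\varepsilon$. The expected number of graph queries obeys the same bound without the terms $F+L$ and the factor $L^\gamma$.*

Balancing the two phases gives the main result.

**Theorem 1.** *On every input, with probability at least $1-1/n$, Algorithm 1 satisfies (1) for all $s$ and $k$ simultaneously. Its output is unbiased whenever $\bar\tau>\varepsilon$. For a suitable $\tau$, it takes expected time $\tilde O(T+F+L+L^\gamma\mathcal C)$ and makes $\tilde O(T+\mathcal C)$ graph queries in expectation, where:*

*(a) for random features and any $V_t$,*
$$\mathcal C=\min\{W,\ dF/\varepsilon\};$$

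*(b) for any features and a uniformly random $V_t$ of size $T$,*
$$\mathcal C=\min\Big\{\tfrac1\varepsilon\sqrt{LT\nu(\varepsilon+\nu/n)},\ \nu/\varepsilon\Big\};$$

*(c) for any features and any $V_t$,*
$$\mathcal C=\min\{(LTF)^{1/3}(\nu/\varepsilon)^{2/3},\ \nu/\varepsilon\}.$$

The term $T+F+L$ pays for reading $V_t$, the heads of the columns and the weights. Part (a) is the setting of [5]. If one reads "random features" as saying only that $\mathbb E\nu\le dF$, then part (c) and Jensen's inequality give $F(LT)^{1/3}(d/\varepsilon)^{2/3}$. This still improves on [5] whenever $d\varepsilon^2\le LT$.

## 4 Lower bound

We consider algorithms that know $V$, $V_t$ and $\mathbf Y$ for free and access the edges by degree and neighbor queries. As in [5], adjacency lists have no prescribed order.

**Theorem 2.** *For every $c_0>0$ there is a constant $C$ with the following property. Suppose that $\sum_{\ell=5}^L\ell w_\ell\ge c_0L$, that $d\ge1$, and that*
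$$F\le T\le n/d,\qquad Cd^2F\le W\le\min\{nd,\ dF/(C\varepsilon)\}.$$
*Consider any algorithm that, on every input, satisfies (1) for each entry with probability at least $2/3$. There is a graph with $\Theta(n)$ nodes and average degree $\Theta(d)$, and a set $V_t$ of size $T$, on which the algorithm makes $\Omega(W)$ expected queries when the columns of $\mathbf Y$ are indicators of independent uniform nodes.*

For $L\ge5$, the condition on the weights covers both $w_L=1$ and PPR with $\alpha=1/L$. The upper limits on $W$ say that it is no larger than the cost of reading the graph or of using push alone. The lower limit holds whenever $\varepsilon\le1/(C^2d^3)$. In this range Theorem 1(a) is optimal up to logarithms in queries, and up to a further $L^\gamma$ in time.

## 5 Conclusion

In the range of Theorem 2, the query complexity of propagating random features is $\tilde\Theta(W)$, and almost the same bound is achievable in time. The lower bound does not cover $F>T$, dense graphs, or degree-sorted adjacency lists. It also remains open whether the factor $L^\gamma$ can be removed. The logarithmic overheads are large, and we have not evaluated the algorithm experimentally.

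## A Proofs

We use three known results.

- **Solver [12].** Let $\mathbf B$ be symmetric, positive definite and diagonally dominant. In expected time $\tilde O(\mathrm{nnz}(\mathbf B)\log(1/\delta))$ one can approximate $\mathbf B^{-1}b$ to relative error $\delta$ in the $\mathbf B$-norm, with constant success probability. Our systems have condition number $\mathrm{poly}(n,L)$. We can therefore check the residual and repeat, so that every solve is accurate with certainty.
- **Markov's polynomial inequality.** A polynomial of degree at most $J$ that is bounded in magnitude by $a$ on an interval of length $l$ has derivative at most $2J^2a/l$ in magnitude there.
- **Erdős [7].** A family of subsets of a $k$-set with no chain of more than $j$ sets has at most $j\binom{k}{\lfloor k/2\rfloor}\le j2^k/\sqrt k$ members.

Markov's inequality has the following consequence. Put $h_K=\lceil K/(8J^2)\rceil$.

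**Fact.** *A polynomial $p$ of degree at most $J$ satisfies $|p|\ge\frac12\max_{K\le i<2K}|p(i)|$ at some $h_K$ consecutive integers of $[K,2K)$.*

This is trivial if $h_K=1$. Otherwise, consider a maximizer of $|p|$ on the real interval $[K,2K-1]$. Next to it, $|p|$ stays above half its maximum on a subinterval of length $(K-1)/(4J^2)\ge2(h_K-1)\ge h_K$.

### A.1 Proof of Lemma 1

We use Lemma 2, whose proof is independent of this one.

For $0<\alpha\le1$ let $\mathcal L_\alpha=(1+\alpha)\mathbf I-\mathbf M$. Since $G$ is undirected, every vector $x$ and set $U$ satisfy
$$\sum_{u\in U}d(u)(\mathcal L_\alpha x)(u)=\alpha\sum_{u\in U}d(u)x(u)+\sum_{\substack{u\in U,\ v\notin U\\ u\sim v}}(x(u)-x(v)).\tag{5}$$
In particular, the left side is nonnegative when $U=\{x>0\}$.

The next claim adapts the method of Li et al. [9], who recurse on smaller volumes and charge each solve to multiplicative growth of the solution. Keeping a residual floor to bound the volume comes from [6]. We need arbitrary seed vectors, inexact solves and an overhead governed by $L$, so we give a full proof.

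**Claim.** *Fix an integer $j\ge0$. Let $B\ge2$ and $\alpha=B^{-j}$. Given $\tau>0$ and any $f\ge0$ of mass $\mu$, one can find $x\ge0$ whose residual $\rho=f-\mathcal L_\alpha x$ satisfies*
$$\rho\ge0,\qquad\rho\ge\tau/2\ \text{ on }\operatorname{supp}x,\qquad\|(\rho-\tau)_+\|\le\mu/2 .$$
*The expected time is $\tilde O(\mathrm{nnz}(f)+B\mu/\tau)$. Only the adjacency lists of $\operatorname{supp}x$ are read.*

*Proof.* Whenever $x,\rho\ge0$, equation (5) with $U=V$ gives
$$\|\rho\|+\alpha\|x\|=\mu.\tag{6}$$
For $j=0$, take $x=(f-\tau)_+/2$. Then $\rho=\min\{f,\tau\}+\mathbf Mx$ has the required properties.

Let $j\ge1$. We may assume $\mu>\tau$, since otherwise $x=0$ works. Put
$$\Lambda=1+\log_{33/32}\frac{64\mu}{\alpha\tau},\qquad I=\lceil16B+32B\Lambda\rceil+1,\qquad\xi=\frac{\tau}{2I}.$$
Start from $x=0$. While the excess $e=(\rho-\tau)_+$ has mass above $\mu/2$, perform the following round.

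1. Apply the case $j-1$ to $e$ with threshold $B\tau$. Add its output $z$ to $x$, and update $\rho$.
2. Let $g=(\rho-\tau)_+$ and $H=\operatorname{supp}x\cup\operatorname{supp}g$. Find $z'$ supported on $H$ with $g\le\mathcal L_\alpha z'\le g+\xi$ on $H$. Add $z'$ to $x$, and update $\rho$.

Step 2 is one solve in the principal submatrix of $(1+\alpha)\mathbf D-\mathbf A$ on $H$, with right side $\mathbf D(g+\xi/2)$. The Neumann series for the inverse shows that $z'\ge g/(1+\alpha)\ge g/2$.

*Invariants.* Put $\rho'=e-\mathcal L_{B\alpha}z$. Step 1 changes the residual to
$$\min\{\rho,\tau\}+\rho'+(B-1)\alpha z.\tag{7}$$
This is nonnegative, and it is at least $B\tau/2\ge\tau$ on $\operatorname{supp}z$. Step 2 can only increase the residual outside $H$. On $H$ it leaves a value between $\min\{\rho,\tau\}-\xi$ and $\min\{\rho,\tau\}$.

Hence, throughout the first $I$ rounds, $\rho\ge0$ everywhere and $\rho\ge\tau-I\xi=\tau/2$ on $H$. By (6), we have $\mathrm{vol}(H)\le2\mu/\tau$ and $x\le\mu/\alpha$. The supports of $e$ and $g$ have volume at most $\mu/\tau$.

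*Rounds that remove much excess.* Let $\delta=\|e\|-\|g\|$. By (7), $g\le\rho'+(B-1)\alpha z$, and the right side has mass $\|e\|-\alpha\|z\|$. Thus $\delta\ge\alpha\|z\|\ge0$.

After step 2, all excess lies outside $H$ and is bounded there by $\mathbf Mz'$. By (5) with $U=H$, its mass is at most $\|g\|+\xi\,\mathrm{vol}(H)\le\|g\|+\mu/I$. So the values of $\delta$ in the first $I$ rounds sum to at most $2\mu$. At most $16B$ of these rounds have $\delta>\mu/(8B)$.

*The other rounds.* Suppose $\delta\le\mu/(8B)$. The recursive guarantee gives $\|(g-B\tau)_+\|\le\|e\|/2+(B-1)\delta$. Therefore
$$\|\min\{g,B\tau\}\|\ge\|e\|/2-B\delta\ge\mu/8.$$
Take $x$ and $\rho$ as they are before step 2, and let $U=\{x>32z'\}\subseteq H$. Applying (5) to $x-32z'$ gives
$$32\sum_{u\in U}d(u)g(u)\le\sum_{u\in U}d(u)(f-\rho)(u)\le\mu.$$
So $U$ carries at most $\mu/32$ of the mass of $g$. The nodes with $g<\tau/32$ carry at most another $\mu/32$.

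The remaining nodes carry at least $\mu/16$ of the mass of $\min\{g,B\tau\}$, so their volume is at least $\mu/(16B\tau)$. At each of them, step 2 raises $x$ to at least $\max\{\frac{33}{32}x,\tau/64\}$. This can happen at most $\Lambda$ times per node, and $\operatorname{supp}x$ has volume at most $2\mu/\tau$. There are therefore at most $32B\Lambda$ such rounds.

The loop thus stops in fewer than $I=\tilde O(B)$ rounds. We maintain the list of nodes with $\rho>\tau$. By induction, a round costs $\tilde O(\mu/\tau)$, including its recursive call. ∎

Now let $f=|y^{\rm hi}|$. If $f=0$, take $S=\emptyset$. Otherwise choose $j=\lceil1/\gamma\rceil$ and $B=\max\{2,L^{1/j}\}$, so that $\alpha\le1/L$. Apply the claim to $f$, then to the remaining excess, and so on.

The mass halves each time, and $\|f\|\le n$. After $\lceil\log_2(n/\tau)\rceil$ calls, the excess is at most $\tau$ everywhere. The sum $x$ of the outputs therefore satisfies
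$$f\le\tau'+(1+\alpha)x-\mathbf Mx,\qquad\tau'=(\lceil\log_2(n/\tau)\rceil+1)\tau.\tag{8}$$
Let $S=\operatorname{supp}f\cup\operatorname{supp}x$. By (6), its volume is at most $(1+2+1+\frac12+\cdots)\|f\|/\tau=5\|f\|/\tau$. Caching the adjacency lists gives the query bound.

Multiply (8) by $(1+\alpha)^{-t}\mathbf M^t$ and sum over $t<K'$, where $K'\le2L$. The terms in $x$ telescope to at most $(1+\alpha)x$, which vanishes outside $S$. Since $(1+\alpha)^{2L}<8$,
$$\sum_{t<K'}(\mathbf M^tf)(u)\le8K'\tau'\qquad(u\notin S).\tag{9}$$
Taking $K'=2$ handles $t\le1$.

For a block with parameter $K$, Lemma 2 applied to the set $V$ shows that $(\mathbf M^tf)(u)$ is within $\eta$ of a polynomial of degree at most $J$. Only the existence of this polynomial is used. Let $a$ be its largest magnitude on the block. The Fact and (9), with $K'=4K$, give $h_K(a/2-\eta)\le32K\tau'$. Hence $(\mathbf M^tf)(u)\le512J^2\tau'+3\eta=\tilde O(\tau)$. ∎

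### A.2 Proof of Lemma 2

We evaluate a rational approximation with a linear solver, as Orecchia, Sachdeva and Vishnoi [11] do for the matrix exponential. Put $\kappa=\lceil\ln(8\sqrt n/\eta)\rceil$, $N=4\kappa^2$ and $J=11N$. Fix a block with parameters $K,b$.

For $\zeta\in[-1,1]$, let $z=K(1-\zeta^2)\in[0,K]$, so that $\zeta^{2i}=(1-z/K)^i$. Define
$$\tilde z=\sum_{a=1}^N\Big(\frac z{1+z}\Big)^a=z\Big(1-\Big(\frac z{1+z}\Big)^N\Big).$$
This increases with $z$ and lies in $[0,\min\{z,N\}]$.

Let $K\le i<2K$. If $z\le\kappa$, then $z-\tilde z\le\kappa e^{-2\kappa}\le e^{-\kappa}$. Replacing $z$ by $\tilde z$ then changes $(1-z/K)^i$ by at most $2e^{-\kappa}$. If $z>\kappa$, then $\tilde z\ge\kappa-1$, and both powers lie in $[0,e^{1-\kappa}]$.

By Taylor's theorem, truncating $(1-\tilde z/K)^i$ at degree $J$ adds an error of at most $(2N)^{J+1}/(J+1)!\le2^{-J}$. Altogether,
$$\Big|\zeta^{2i}-\sum_{j=0}^J\binom ij\Big(\frac{-\tilde z}K\Big)^j\Big|\le4e^{-\kappa}.\tag{10}$$

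On vectors supported on $S$, the matrix $\mathbf M_S$ is self-adjoint for the degree-weighted inner product, and its spectrum lies in $[-1,1]$. The associated norm dominates the maximum norm and is at most $\sqrt n$ on $x$. Put
$$\Phi=(\mathbf I+K(\mathbf I-\mathbf M_S^2))^{-1},\qquad\tilde{\mathbf Z}=\sum_{a=1}^N(\mathbf I-\Phi)^a.$$
By (10), the vector
$$\sum_{j=0}^J\binom ij(-K)^{-j}\,\tilde{\mathbf Z}^j\mathbf M_S^bx$$
is within $\eta/2$ of $\mathbf M_S^{2i+b}x$ in every entry. It is a polynomial in $i$ of degree at most $J$.

With $c=\sqrt{1+1/K}$, we have $\Phi=K^{-1}(c\mathbf I-\mathbf M_S)^{-1}(c\mathbf I+\mathbf M_S)^{-1}$. The principal submatrices of $c\mathbf D\mp\mathbf A$ are symmetric and strictly diagonally dominant. So $2NJ$ solves produce all the vectors $\tilde{\mathbf Z}^j\mathbf M_S^bx$.

The operators $\mathbf I-\Phi$ and $\tilde{\mathbf Z}$ have norms at most $1$ and $N$, and $\binom ijK^{-j}\le2$. Solver errors are therefore amplified by at most $N^{O(J)}\mathrm{poly}(n,L)$. A solver accuracy $\delta$ with $\log(1/\delta)=\tilde O(1)$ keeps their total below $\eta/2$. There are $O(\log(2L))$ blocks, which gives the time bound. ∎

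### A.3 Proof of Lemma 3

Since $Q_0=y^{\rm hi}$, equation (2) follows by telescoping.

Let $f=|y^{\rm hi}|$. For $t\ge1$, Lemma 2 shows that $R_t$ is within $2\eta$ of $(\mathbf M-\mathbf M_S)\mathbf M_S^{t-1}y^{\rm hi}$. The matrix $\mathbf M-\mathbf M_S$ is nonnegative, so a second telescoping sum gives
$$\sum_{t=1}^\ell\mathbf M^{\ell-t}|R_t|\le\mathbf M^\ell f-\mathbf M_S^\ell f+2L\eta.$$
As $|R_0|+f=|y|$, the second bound in (3) follows.

The entry $(\mathbf M^\ell f-\mathbf M_S^\ell f)(v)$ is the expected value of $f$ at the end of an $\ell$-step walk from $v$, counting only walks that visit $V\setminus S$. Stopping at the first such visit bounds it by $\max_{u\notin S,\,t\le\ell}(\mathbf M^tf)(u)$. Lemma 1 gives an explicit $\tilde O(\tau)$ bound for this maximum. Also $\mathbf M^\ell|R_0|\le\tau$ and $L\eta\le\tau$. Taking $\bar\tau$ to be twice the resulting total proves (3).

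To evaluate $R_t(u)$, we store the polynomial coefficients of both $Q_t$ and $\mathbf MQ_t$. Let $\Gamma$ consist of $0$, $1$, and every $h_K$-th level of each block, starting with the first. Define
$$E(u)=2\eta\quad(u\in S),\qquad E(u)=2\max_{j\in\Gamma}|(\mathbf MQ_j)(u)|\quad(u\notin S).$$
On $S$ we have $|R_t|\le2\eta$. Outside $S$ we have $R_t=\mathbf MQ_{t-1}$, so the Fact gives $|R_t|\le E$. The upper bound in (4) follows from $|\mathbf MQ_j|\le\mathbf M^{j+1}|y|+\eta$. Finally, $E$ vanishes outside $S$ and its neighbors. ∎

### A.4 Proof of Lemma 4

By Lemmas 1–3, step 1 takes $\tilde O(F+L^\gamma\nu/\tau)$ time and $O(\nu/\tau)$ queries. For step 5, we compute the weighted moments of each block once, in $\tilde O(L)$ time. Each sum $\sum_\ell w_\ell Q_\ell(s)$ then costs $\tilde O(1)$, and it is needed only for $s\in S\cap V_t$. Every other nonzero output entry is charged to a hit.

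Suppose $\bar\tau>\varepsilon$. Let $\beta_{s,k}$ be $\bar\tau$ times the expected number of hits of column $k$ in one sample from $s$. By (3), $|R_t|\le\bar\tau$. Hence
$$\beta_{s,k}=\sum_\ell w_\ell\sum_{t\le\ell}(\mathbf M^{\ell-t}|R_t|)(s).\tag{11}$$

*Walk steps.* Bound the maximum in $\sigma_s$ by a sum over $k$. Then (3), (11) and $LF\eta\le\varepsilon$ give
$$\mathbb E\sum_{s\in V_t}\sigma_s\le T\min\{\bar\tau,\ 5\varepsilon+2\omega\}.$$
Since $\sigma_s\ge\varepsilon$, node $s$ uses $O(\lambda\bar\tau\sigma_s/\varepsilon^2)$ samples in all. Each has $O(L)$ steps, which is within the stated bound. The entry that ends a scan is charged to its step.

*Scans.* No node uses more than $O(\lambda\bar\tau^2/\varepsilon^2)$ samples. We may therefore bound its scanning cost by that of this fixed number of independent samples.

At a node $u$, a column is scanned with probability at most $E(u)/\bar\tau$, or $|y(u)|/\bar\tau$ at the last step. Average over the position of the walk, over $s\in V_t$ and over the input. By (4) and the definition of $\omega$, a step scans at most
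$$\min\{F,\ \tilde O(\omega+\varepsilon)/\bar\tau\}$$
columns in expectation, and each costs $\tilde O(1)$. Multiplying by $O(LT\lambda\bar\tau^2/\varepsilon^2)$ completes the proof. ∎

### A.5 Proof of Theorem 1

If $\bar\tau\le\varepsilon$, then (2) and (3) give (1) directly. So assume $\bar\tau>\varepsilon$.

Fix $s$ and $k$, and write $\beta=\beta_{s,k}$. In one sample, let $N$ be the number of hits of column $k$ and $Z$ their total value. Then $\mathbb EZ=\sum_\ell w_\ell\sum_{t\le\ell}(\mathbf M^{\ell-t}R_t)(s)$. The number of fresh samples is independent of their values, so (2) shows that the output is unbiased.

We bound the tail of $N$ by Khasminskii's argument. Given the history up to any hit, (3) shows that the expected number of later hits is at most $1/2$. Also $\Pr[N\ge1]\le\beta/\bar\tau$. Hence
$$\Pr[N\ge j]\le2^{1-j}\beta/\bar\tau\qquad(j\ge1).$$
Now use $|Z|\le\bar\tau N$, the inequality $e^x\le1+x+x^2e^{|x|}/2$, and $\sqrt e<2$. For $|v|\le1/2$ they give
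$$\mathbb E\exp\big(v(Z-\mathbb EZ)/\bar\tau\big)\le\exp(C_1v^2\beta/\bar\tau),$$
where $C_1\ge1$ is an absolute constant. Take $v=\pm a/(2C_1(\beta+a))$. An average of $n'$ samples then deviates from its mean by at least $a$ with probability at most
$$2\exp\Big(-\frac{n'a^2}{4C_1\bar\tau(\beta+a)}\Big).\tag{12}$$
The same bound holds with $\bar\tau N$ in place of $Z$.

Apply (12) to the pilot samples with $a=(\beta+\varepsilon)/2$. Except with probability $2e^{-\Omega(\lambda)}$, we get $\beta\le2\hat\beta_{s,k}+\varepsilon$. Since $\beta\le\bar\tau$, this implies $\beta+\varepsilon\le2\sigma_s$. Applying (12) to the fresh samples with $a=\varepsilon$ again gives failure probability $2e^{-\Omega(\lambda)}$. A union bound over the $TF$ entries proves correctness.

For the running time, a threshold $\tau=\tilde\Omega(\varepsilon)$ with $\bar\tau\le\varepsilon$ gives the second term of each minimum. When the first term is smaller, we apply Lemma 4 as follows.

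(a) The rows of $\mathbf M^j$ sum to one, so $\omega\le F/n$. Also $\mathbb E\nu\le dF$. Take $\tau=dF/W$.

(b) Each node lies in $V_t$ with probability $T/n$, and $\mathbf M$ preserves mass, so $\omega\le\nu/n$. Take $\tau=\varepsilon\sqrt{\nu/(LT(\varepsilon+\nu/n))}$.

(c) The last term of Lemma 4 is $\tilde O(LTF\tau^2/\varepsilon^2)$ whenever it is present. Take $\tau=(\nu\varepsilon^2/(LTF))^{1/3}$. ∎

### A.6 Proof of Theorem 2

We use degree-preserving edge switches, a standard device in single-pair PPR lower bounds; see [3, 4, 6] for such bounds.

**Gadgets.** Let $\theta=2^{-14}$. Let $a\ge1/\theta$ and $b\ge2a$ be powers of two. An $(a,b)$-gadget has $a$ *hubs* that form a clique and $b$ *satellites* partitioned into cliques of size $a$. Every hub is adjacent to every satellite, and every node has a loop. Satellites have degree $2a$, and the hubs have total degree $H=a(a+b)$.

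Half of the satellite cliques are *quiet*. The nodes of the other half are *ports*. Partition the nodes of each port clique into copies of $K_{\theta a,\theta a}$, and call the edges of these copies *candidates*. There are $\theta ab/4$ candidates.

**Parameters.** Put $p=\varepsilon+F/n$. We choose a small constant $\delta$, and then take $C$ large in terms of $\delta$. Implied constants in the estimates that display $\delta$ depend on neither. Choose powers of two $q,a_1,a_2$ with
$$\frac T{2F}<q\le\frac TF,\qquad\frac{\delta W}{4T}<a_1^2\le\frac{\delta W}T,\qquad\frac d\theta\le a_2<\frac{2d}\theta .$$
We have $W/(LT)=dFp/(\varepsilon^2W)\ge C$ and $W\ge Cd^2F$. For large $C$, it follows that $a_1^2\ge L/\theta^2$ and $qa_1^2\ge a_2^2$.

A *source gadget* has parameters $(a_1,2a_1)$ and $N=\theta a_1^2/2$ candidates. A *target gadget* has parameters $(a_2,2qa_1^2/a_2)$ and $qN$ candidates. Their hub volumes are $H_1=\Theta(\delta W/T)$ and $H_2=\Theta(\delta W/F)$.

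The base graph consists of $F$ groups, each with $q$ source gadgets and $g=\lceil nd/(FH_2)\rceil$ target gadgets. The set $V_t$ contains one quiet satellite from each source gadget, padded to size $T$ with isolated looped nodes.

The target gadgets have $\Theta(n)$ nodes and volume $\Theta(nd)$ in total. The rest of the graph has $O(\sqrt{TW})=O(n)$ nodes and volume $O(W)=O(nd)$. Call a group *occupied* if some feature column is the indicator of a quiet satellite in one of its target gadgets. Each group is occupied with probability $\Omega(1)$.

**Switches.** There is a homomorphism $\pi$ from the target candidate graph to the source candidate graph under which every edge has exactly $q$ preimages. If $a_2\le a_1$, cut the edges of the source bicliques into bicliques of the target size, and map $q$ target bicliques onto each. If $a_2>a_1$, fold $q(a_1/a_2)^2$ target bicliques evenly onto each source biclique.

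Split the candidates of each target gadget into $q$ classes, each mapped bijectively by $\pi$. Give one class to each source gadget of the group. A source candidate $\{\pi y,\pi y'\}$ now has a private partner $\{y,y'\}$ in every target gadget of its group.

*Switching* the candidate with one of these gadgets replaces the two edges by $\{y,\pi y'\}$ and $\{y',\pi y\}$, in the same list positions. Degrees do not change. Either new edge determines the source candidate, so no parallel edges arise.

Thus each source candidate has a *state*: it is unswitched, or it is switched with one target gadget. The answer to a query depends on at most one state, and we say that the query *reads* that state.

**Claim.** *Let $s$ and $v$ be quiet satellites of a source gadget $G_1$ and a target gadget $G_2$. Make one more switch between these gadgets. If afterwards each $G_i$ has at most $\theta H_i/(2L)$ switched candidates, then $\sum_\ell w_\ell\mathbf M^\ell(s,v)$ increases by at least*
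$$\Delta=\frac{c_0La_2}{250H_1H_2}=\Theta\Big(\frac{\varepsilon^2}{\delta^2p}\Big).$$

*Proof.* The following estimates hold both before and after the switch.

First we bound the probability of leaving $G_i$ within $L$ steps. Couple the walk with a walk in the unswitched gadget. All hubs are symmetric. Started from a uniform hub, the unswitched walk is at $u$ with probability at most $d(u)/H_i$ at every time. It therefore crosses a switched candidate with probability at most $\theta$. The same bound holds from a quiet satellite. From a port, each step reaches a hub with probability $1/2$ and leaves the gadget with probability at most $\theta/2$. The bound from a port is therefore $2\theta$.

Let $z$ be a quiet satellite of $G_i$, and put $\phi_j(u)=\mathbf M^j(z,u)/d(u)=\mathbf M^j(u,z)/d(z)$ for $j\le L$. By symmetry, $\phi_j\le1/H_i$ on the hubs of $G_i$. Every walk entering the clique of $z$ passes through one of these hubs, so $\phi_j\le1/H_i$ everywhere outside that clique. At a port of the other gadget, the escape bound improves this to $\phi_j\le2\theta/H_i$.

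In the unswitched gadget, the probability $x_j$ that a walk from $z$ is at a hub satisfies $x_0=0$ and $x_{j+1}=\frac12(1-x_j)+\frac a{a+b}x_j$. Hence $\frac14\le x_j\le\frac12$ for $j\ge1$. At a port of $G_i$ and for $j\ge2$, it follows that
$$\phi_j\ge\frac{1/4-\theta}{2H_i}\ge\frac1{10H_i}.$$

Let primes denote the graph after the switch. Take $\phi$ for $z=s$ in the new graph, and let $\psi$ be the corresponding function for $z=v$ in the old graph. Then
$$\mathbf M'^\ell(s,v)-\mathbf M^\ell(s,v)=2a_2\sum_{j=0}^{\ell-1}\phi_j^{\top}(\mathbf A'-\mathbf A)\psi_{\ell-1-j}.$$
For every $j$, the removed edges contribute four negative terms, each of magnitude at most $2\theta/(H_1H_2)$. The new edges contribute nonnegative terms, which total at least $1/(50H_1H_2)$ when $2\le j\le\ell-3$. For $\ell\ge5$, the difference is thus at least
$$\frac{2a_2}{H_1H_2}\Big(\frac{\ell-4}{50}-8\theta\ell\Big)\ge\frac{a_2\ell}{250H_1H_2}.$$
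For $\ell\le4$ it is zero, since $s$ and $v$ are at distance at least $5$. Summing with the weights proves the claim. ∎

Fix the features. Let $s\in V_t$ lie in a source gadget $G_1$ of an occupied group, and let $v\in G_2$ be a feature node that makes the group occupied. We show that the algorithm reads $\Omega(N)$ states of $G_1$ in expectation. In both cases below, the graph is chosen independently of the features.

**Case 1: $\Delta>2\varepsilon$.** Use the base graph, in which $\sum_\ell w_\ell\mathbf M^\ell(s,v)=0$. By the claim, switching any one candidate of $G_1$ with $G_2$ raises this value above $2\varepsilon$. No answer is correct for both graphs, and the two executions agree until that state is read. So on the base graph each of the $N$ states is read with probability at least $1/3$.

**Case 2: $\Delta\le2\varepsilon$.** Here $\varepsilon/p=O(\delta^2)$, so $p\le2F/n$ for small $\delta$. Put
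$$h=10^4(\varepsilon/\Delta)^2=\Theta(\delta^4p^2/\varepsilon^2),$$
so that $h\ge2500$. Using $g=O(nd/(\delta W))$ and $N=\Theta(\delta W/T)$, we obtain
$$\frac{Lgh}N=O\Big(\frac{\delta^2LTndp^2}{\varepsilon^2W^2}\Big)=O\Big(\frac{\delta^2np}F\Big)=O(\delta^2).\tag{13}$$

Independently for each source candidate, *assign* it to at most one target gadget of its group, choosing each with probability $h/N$. This is possible by (13). An assigned candidate is switched if an independent fair coin shows heads. We let a read reveal both the assignment and the coin.

In expectation, $gh$ assignments involve $G_1$ and $qh$ involve $G_2$. By (13) and Markov's inequality, for small $\delta$, both counts are within the limits of the claim with probability at least $0.99$.

Condition on an execution that reads at most $N/2$ states of $G_1$. The unread states still have their original independent distribution. By the Chernoff bound, at least $h/4$ unread candidates of $G_1$ are assigned to $G_2$, except with probability $e^{-h/16}<0.01$.

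Suppose that both of these events hold. Condition further on all assignments, and on all coins except those of these unread candidates. By the claim, changing any remaining coin to heads raises the true value by at least $\Delta$. The outcomes for which the algorithm's answer is correct therefore contain no chain of more than $1+2\varepsilon/\Delta\le4\varepsilon/\Delta$ sets. By Erdős's theorem, they have probability at most
$$\frac{4\varepsilon/\Delta}{\sqrt{h/4}}=0.08.$$
Altogether, the probability of being correct while reading at most $N/2$ states of $G_1$ is at most $0.1$. So the algorithm reads more than $N/2$ of them with probability at least $1/2$.

In both cases, sum over the $q$ source gadgets of each occupied group, and then average over the features. The expected number of queries is $\Omega(FqN)=\Omega(W)$. In Case 2, some fixed graph attains at least this average. ∎
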